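\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Convergence Proof for Proximal Gradient Methods in Set Optimization with Maps of Finite Cardinality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the global convergence theorem of Raushan, Ghosh, Anshika and Vetrivel for their proximal gradient method with line search in set optimization. The hypotheses are unchanged: the smooth terms are only continuously differentiable, and neither regularity nor boundedness of the iterates is assumed. While the stationarity measure stays above a tolerance, the iterates cannot leave a fixed ball, and inside that ball each iteration lowers a merit function by a fixed amount. Counting the iterations proves the theorem. When the gradients are Lipschitz continuous, the same count is the $\mathcal{O}(1/\sqrt{k})$ rate, with the original constant. The results for the method without line search are recovered as well. Finally, an example shows that the conclusion cannot be strengthened to stationarity of limit points.
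\end{abstract}

\noindent\textbf{Keywords} Set optimization, Proximal gradient method, Armijo line search, Global convergence, Iteration complexity.

\section{Introduction}

In set optimization, each decision produces a set of outcomes, and decisions are ranked by comparing these sets \cite{KTZ}. Let $C\subset\mathbb{R}^m$ be a closed, convex, pointed cone with nonempty interior. The lower set-less relation is given by $U\preceq^{\ell}V\iff V\subseteq U+C$. We consider the problem
\begin{equation}\tag{$\mathrm{SOP}_{\ell}$}\label{sop}
\preceq^{\ell}\text{-}\min_{x\in\mathbb{R}^n} H(x),\qquad H(x):=\{h^1(x),\ldots,h^p(x)\},\qquad h^j:=f^j+g^j,
\end{equation}
where each $f^j:\mathbb{R}^n\to\mathbb{R}^m$ is continuously differentiable and each $g^j:\mathbb{R}^n\to\mathbb{R}^m\cup\{+\infty_C\}$ is proper, closed and $C$-convex.

For $g^j=0$, Bouza et al.\ \cite{BQT} introduced a steepest descent method and studied its regular limit points, and Ghosh et al.\ \cite{GRPY} developed conjugate gradient methods. For $p=1$ and $C=\mathbb{R}^m_+$, proximal gradient methods and their rates are due to Tanabe et al.\ \cite{TFY19,TFY23}. In that multiobjective setting, iteration counts under H\"older continuity of the gradients appear in \cite{PG,MIY}. Bello-Cruz et al.\ \cite{BMPS} need only continuous gradients, but they use convexity of the objective to confine the iterates.

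Raushan et al.\ \cite{RGAV} proposed two proximal gradient methods for the general problem \eqref{sop}. Their main result \cite[Theorem 5.1]{RGAV} says that, under a lower boundedness assumption on the values of $H$, the method with line search produces arbitrarily short search directions. For Lipschitz gradients, they add a convergence theorem for the method without line search and a complexity bound for each method \cite[Theorems 5.2--5.4]{RGAV}. We know of no other proof of these results.

The contributions of this article are the following.
\begin{itemize}
\item We prove the main theorem by a direct count of iterations, based on two elementary lemmas (Lemmas \ref{accept} and \ref{telescope}). The proof uses no subsequences, no limit of step-sizes and no theory of stationary points. It also avoids a uniformity question left open by the original proof (Remark \ref{compare}).
\item The complexity theorem for the line search method, which has a separate proof in \cite{RGAV}, becomes a substitution into this count.
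\item The two theorems for the method without line search follow from one summation, which is valid for every admissible value of the proximal parameter.
\end{itemize}

The ingredients have earlier sources. The merit function and its telescoping are taken from \cite{BQT,RGAV}. The observation that a descent path has finite length as long as a stationarity measure stays away from zero is classical in scalar optimization. It occurs in the trust-region theory of Powell \cite{Powell} and Mor\'e \cite{More} and in Kiwiel's analysis of gradient sampling \cite{Kiwiel}. Our contribution is to apply it to \eqref{sop} so that the usual complexity count, as in \cite{TFY23,PG,MIY}, works with continuous gradients alone.

The article is arranged as follows. Section \ref{sec2} fixes the notation. Sections \ref{sec3} and \ref{sec4} describe the search direction and the two methods. Section \ref{sec5} proves the four theorems, numbered as in \cite{RGAV}. Section \ref{sec6} gives an example, and Section \ref{sec7} concludes. No result of \cite{RGAV} is used in the proofs.

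\section{Preliminaries and terminologies}\label{sec2}

We use the following notation.
\begin{itemize}
\item $[p]:=\{1,\ldots,p\}$, the norm is Euclidean, and $\nabla f^j(x)^{\top}$ is the Jacobian of $f^j$ at $x$.
\item $w\preceq_C w'$ means $w'-w\in C$, and $C^*$ is the dual cone of $C$.
\item $\mathcal{M}(U,C)$ is the set of $\preceq_C$-minimal elements of $U$. If $U$ is finite, every element of $U$ lies above one of them.
\item $\mathrm{dom}(H)$ is the set on which all $h^j$ are finite. Elsewhere we omit from $H(x)$ the value $+\infty_C$, which lies above every vector.
\end{itemize}

Convexity is used in one form only. If $g^j(x)$ and $g^j(x+v)$ are finite and $t\in(0,1]$, then $g^j(x+tv)$ is finite and
\begin{equation}\label{convex}
g^j(x+tv)-g^j(x)\preceq_C t\bigl(g^j(x+v)-g^j(x)\bigr).
\end{equation}

The scalarizing function of Gra\~na Drummond and Svaiter \cite{DS} is
\[
\phi(w):=\max\{z^{\top}w \mid z\in C^*,\ \|z\|=1\},\qquad \phi(+\infty_C):=+\infty .
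\]
From this formula and $C^{**}=C$, we have on $\mathbb{R}^m$ that
\begin{equation}\label{phi}
\phi \text{ is sublinear},\qquad |\phi(w)|\le\|w\|,\qquad \phi(w)\le0\iff w\preceq_C0 .
\end{equation}
Hence $\phi$ is monotone: if $w\preceq_C w'$, then $\phi(w)\le\phi(w')+\phi(w-w')\le\phi(w')$. The function $\xi(U):=\inf_{w\in U}\phi(w)$ is therefore monotone for $\preceq^{\ell}$, and it is finite on nonempty bounded sets.

Finally, the linearization error of $f^j$ is
\[
R^j(x,u):=f^j(x+u)-f^j(x)-\nabla f^j(x)^{\top}u=\int_0^1\bigl(\nabla f^j(x+\tau u)-\nabla f^j(x)\bigr)^{\top}u\,\mathrm{d}\tau .
\]
If $B\subset\mathbb{R}^n$ is compact, the $p$ gradients are uniformly continuous on the compact set of points within distance $1$ of $B$. Thus, for every $\eta>0$, there is an $r>0$ such that
\begin{equation}\label{unif}
\|R^j(x,u)\|\le\eta\|u\|\qquad\text{for all } j\in[p],\ x\in B,\ \|u\|\le r .
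\end{equation}
If all $\nabla f^j$ are Lipschitz continuous with constant $L>0$, the same integral gives
\begin{equation}\label{lip}
\|R^j(x,u)\|\le\tfrac L2\|u\|^2\qquad\text{for all } j\in[p],\ x,u\in\mathbb{R}^n .
\end{equation}

\section{Optimality measure and descent direction}\label{sec3}

An element $a$ of the \emph{partition set} $P_x$ of \cite{BQT} selects, for each $w\in\mathcal{M}(H(x),C)$, one index $j$ with $h^j(x)=w$. We regard $a$ as a subset of $[p]$, so that $\{h^j(x)\mid j\in a\}=\mathcal{M}(H(x),C)$. For a fixed $l>0$, the subproblem of \cite{RGAV} is
\begin{equation}\label{sub}
\Theta_l(x):=\min_{(a,v)\in P_x\times\mathbb{R}^n}\Bigl\{\max_{j\in a}\phi\bigl(d^j(x,v)\bigr)+\tfrac l2\|v\|^2\Bigr\},
\end{equation}
where $d^j(x,v):=\nabla f^j(x)^{\top}v+g^j(x+v)-g^j(x)$. Taking $v=0$ shows that $\Theta_l(x)\le0$. In accordance with \cite[Theorem 3.1]{RGAV}, we call $x$ \emph{stationary} if $\Theta_l(x)=0$.

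At an iterate $x^k$, let $(a_k,v^k)$ be the minimizer of \eqref{sub} chosen by the method. The vectors $d^j_k:=d^j(x^k,v^k)$, $j\in a_k$, are finite because $\Theta_l(x^k)\le0$. We combine the two stopping criteria of \cite{RGAV} in the single quantity
\[
s_k:=\Bigl(\|v^k\|^2+\tfrac2l\,|\Theta_l(x^k)|\Bigr)^{1/2}.
\]
Directly from the definitions,
\begin{equation}\label{s}
\|v^k\|\le s_k\qquad\text{and}\qquad \max_{j\in a_k}\phi(d^j_k)=\Theta_l(x^k)-\tfrac l2\|v^k\|^2=-\tfrac l2s_k^2 .
\end{equation}

\section{Proximal gradient methods}\label{sec4}

We state the two methods of \cite{RGAV} without their stopping test, which only truncates the sequence. As in that paper, the convergence results concern an infinite sequence generated by the method. We do not need its terms to be non-stationary.

\subsection{The method with line search}

\begin{algorithm}[H]
\caption{The method of \cite{RGAV} with line search}\label{alg1}
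\textbf{Step 0.} Take $x^0\in\mathrm{dom}(H)$, $\rho,\mu\in(0,1)$ and $l>0$, and put $k:=0$.

\textbf{Step 1.} Let $(a_k,v^k)$ solve \eqref{sub} at $x=x^k$.

\textbf{Step 2.} Let $\alpha_k$ be the first of the numbers $t=1,\mu,\mu^2,\ldots$ for which
\begin{equation}\label{armijo}
h^j(x^k+tv^k)-h^j(x^k)\preceq_C\rho\,t\,d^j_k\qquad\text{for all } j\in a_k .
\end{equation}

\textbf{Step 3.} Put $x^{k+1}:=x^k+\alpha_kv^k$, increase $k$ by one, and return to Step 1.
\end{algorithm}

A trial step is accepted as soon as its linearization error is small. Put $\gamma:=(1-\rho)l/2$.

\begin{lemma}\label{accept}
If $t\in(0,1]$ and $\|R^j(x^k,tv^k)\|\le\gamma ts_k^2$ for all $j\in a_k$, then $t$ satisfies \eqref{armijo}.
\end{lemma}

\begin{proof}
For $j\in a_k$, the relation \eqref{convex} gives
\[
h^j(x^k+tv^k)-h^j(x^k)-\rho\,t\,d^j_k\preceq_C R^j(x^k,tv^k)+(1-\rho)\,t\,d^j_k .
\]
By \eqref{phi} and \eqref{s}, the value of $\phi$ at the right-hand side is at most $\|R^j(x^k,tv^k)\|-\gamma ts_k^2\le0$. Hence that side is $\preceq_C0$.
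\end{proof}

In particular, Step 2 terminates: $R^j(x^k,tv^k)$ is $o(t)$ as $t\downarrow0$, and it vanishes if $s_k=0$.

\subsection{The method without line search}

In this subsection, which is not needed for the main theorem, all $\nabla f^j$ are $L$-Lipschitz.

\begin{algorithm}[H]
\caption{The method of \cite{RGAV} without line search}\label{alg2}
\textbf{Step 0.} Take $x^0\in\mathrm{dom}(H)$ and $l>L/2$, and put $k:=0$.

\textbf{Step 1.} Let $(a_k,v^k)$ solve \eqref{sub} at $x=x^k$.

\textbf{Step 2.} Put $x^{k+1}:=x^k+v^k$, increase $k$ by one, and return to Step 1.
\end{algorithm}

The following estimates are standard for proximal steps; compare \cite[Lemma 2.4]{MIY} and \cite[Section 4.2]{RGAV}. Put $\kappa:=\min\{1,\,2-L/l\}>0$.

\begin{lemma}\label{unit}
In Algorithm \ref{alg2}, for all $k$ and all $j\in a_k$,
\[
\tfrac l2\|v^k\|^2\le|\Theta_l(x^k)|\qquad\text{and}\qquad \phi\bigl(h^j(x^{k+1})-h^j(x^k)\bigr)\le-\kappa\,|\Theta_l(x^k)| .
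\]
\end{lemma}

\begin{proof}
For $t\in(0,1)$, compare $(a_k,v^k)$ with $(a_k,tv^k)$ in \eqref{sub}. By \eqref{convex} and \eqref{s}, we get $\|v^k\|^2-s_k^2\le t^2\|v^k\|^2-ts_k^2$, that is, $(1+t)\|v^k\|^2\le s_k^2$. Letting $t\uparrow1$ proves the first inequality. Next, by \eqref{phi}, \eqref{lip} and \eqref{s},
\[
\phi\bigl(h^j(x^{k+1})-h^j(x^k)\bigr)=\phi\bigl(d^j_k+R^j(x^k,v^k)\bigr)\le-|\Theta_l(x^k)|+\tfrac{L-l}{2}\|v^k\|^2 .
\]
The last term is nonpositive if $l\ge L$, and it is at most $(L/l-1)|\Theta_l(x^k)|$ otherwise.
\end{proof}

\section{Convergence and complexity analysis}\label{sec5}

We work under the hypothesis of \cite[Assumption 5.1]{RGAV}.

\begin{assumption}\label{ass}
Whenever $\{y^k\}\subset\mathbb{R}^n$ satisfies $H(y^{k+1})\preceq^{\ell}H(y^k)\preceq^{\ell}H(x^0)$ for all $k$, some bounded set $S\subset\mathbb{R}^m$ satisfies $S\preceq^{\ell}H(y^k)$ for all $k$.
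\end{assumption}

The set ordering enters the analysis only through the next lemma.

\begin{lemma}\label{telescope}
Let Assumption \ref{ass} hold and let $\{x^k\}$ be generated by either algorithm. Suppose that there are numbers $c_k\ge0$ with
\[
\phi\bigl(h^j(x^{k+1})-h^j(x^k)\bigr)\le-c_k\qquad\text{for all } k \text{ and all } j\in a_k .
\]
Then Assumption \ref{ass} provides a set $S$ for $\{x^k\}$, and $\sum_{k\ge0}c_k\le\Delta:=\xi(H(x^0))-\xi(S)<\infty$.
\end{lemma}

\begin{proof}
Given $w\in H(x^k)$, choose $j\in a_k$ with $h^j(x^k)\preceq_C w$. Then $w':=h^j(x^{k+1})$ satisfies $\phi(w'-w)\le-c_k$, so $w'\preceq_C w$ and $\phi(w')\le\phi(w)-c_k$. Since $w$ was arbitrary,
\[
H(x^{k+1})\preceq^{\ell}H(x^k)\qquad\text{and}\qquad c_k\le\xi(H(x^k))-\xi(H(x^{k+1})).
\]
The first relation yields $S$. Now sum the second, using $\xi(H(x^k))\ge\xi(S)>-\infty$.
\end{proof}

We now prove the main theorem. No Lipschitz condition is imposed.

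\begin{theorem}\label{main}
Let Assumption \ref{ass} hold and let $\{x^k\}$ be generated by Algorithm \ref{alg1}. Then, for every $\varepsilon>0$, there is a $k$ such that $\|v^k\|\le s_k<\varepsilon$.
\end{theorem}

\begin{proof}
By \eqref{armijo} and \eqref{s}, Lemma \ref{telescope} applies with $c_k=\frac{\rho l}{2}\alpha_ks_k^2$. Hence
\[
\sum_{k\ge0}\alpha_ks_k^2\le D:=\frac{2\Delta}{\rho l}.
\]
Let $B$ be the closed ball with center $x^0$ and radius $D/\varepsilon$, and take any $r>0$ for which \eqref{unif} holds with $\eta=\gamma\varepsilon$.

Suppose that $s_k\ge\varepsilon$ for all $k<N$. Then
\begin{equation}\label{length}
\sum_{k<N}\|x^{k+1}-x^k\|\le\sum_{k<N}\alpha_ks_k\le\frac D\varepsilon ,
\end{equation}
so $x^k\in B$ for $k<N$. For such a $k$, every $t\in(0,1]$ with $ts_k\le r$ satisfies
\[
\|R^j(x^k,tv^k)\|\le\gamma\varepsilon\,ts_k\le\gamma ts_k^2\qquad\text{for all } j\in[p],
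\]
and so passes the test \eqref{armijo} by Lemma \ref{accept}. Since either $\alpha_k=1$ or the trial step $\alpha_k/\mu$ was rejected, it follows that $\alpha_ks_k\ge\min\{\varepsilon,\mu r\}$. Substituting this into \eqref{length} gives
\begin{equation}\label{count}
N\le\frac{D}{\varepsilon\min\{\varepsilon,\mu r\}} .
\end{equation}
The right-hand side does not depend on $N$, so $s_k\ge\varepsilon$ cannot hold for all $k$.
\end{proof}

\begin{remark}\label{compare}
The proof in \cite{RGAV} rests on a characterization of stationarity and on a line search theorem (Theorems 3.1 and 4.1 there). It assumes $\|v^k\|\ge\varepsilon$ for all $k$, deduces $\alpha_k\to0$, and extracts a subsequence with constant $a_k$. A fixed trial step $\mu^i$ is then rejected for all $k\ge N_i$, and for large $i$ the corresponding difference quotient of $f^j$ is replaced by a derivative. The point $x^k$ and the direction $v^k$ vary with $i$, so this replacement needs a uniform estimate, and neither sequence is shown there to be bounded. In the proof above, \eqref{length} confines the points. No bound on the directions is needed, because \eqref{unif} involves only the displacement $tv^k$.
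\end{remark}

\begin{remark}
Only the properties \eqref{phi} of $\phi$ were used. The Gerstewitz function employed in \cite{BQT} has them after division by its Lipschitz constant $c$. Taking $g^j=0$ and $l=1/c$, we see that Theorem \ref{main} also covers the steepest descent method of that paper.
\end{remark}

We turn to the convergence of the method without line search.

\begin{theorem}\label{conv2}
Let Assumption \ref{ass} hold, let all $\nabla f^j$ be $L$-Lipschitz, and let $\{x^k\}$ be generated by Algorithm \ref{alg2}. Then $\|v^k\|\to0$.
\end{theorem}

\begin{proof}
Lemma \ref{unit} and Lemma \ref{telescope}, with $c_k=\kappa|\Theta_l(x^k)|$, give
\begin{equation}\label{sum2}
\frac l2\sum_{k\ge0}\|v^k\|^2\le\sum_{k\ge0}|\Theta_l(x^k)|\le\frac{\Delta}{\kappa}.
\end{equation}
The terms of a convergent series tend to zero.
\end{proof}

The two complexity bounds are already contained in \eqref{count} and \eqref{sum2}.

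\begin{theorem}\label{rate1}
Let Assumption \ref{ass} hold, let all $\nabla f^j$ be $L$-Lipschitz, and let $\{x^k\}$ be generated by Algorithm \ref{alg1}. Put $\alpha_{\min}:=\min\{1,(1-\rho)\mu l/L\}$. Then, for every $N\ge1$,
\[
\min_{k<N}\Bigl\{|\Theta_l(x^k)|+\tfrac l2\|v^k\|^2\Bigr\}\le\frac{\mathcal{C}_1}{N},\qquad\text{where }\ \mathcal{C}_1:=\frac{\Delta}{\rho\,\alpha_{\min}} .
\]
\end{theorem}

\begin{proof}
The left-hand side equals $\frac l2\varepsilon^2$ with $\varepsilon:=\min_{k<N}s_k$, and we may assume $\varepsilon>0$. By \eqref{lip}, we can take $r=2\gamma\varepsilon/L$ in the proof of Theorem \ref{main}. Then \eqref{count} reads $N\le D/(\alpha_{\min}\varepsilon^2)$, which is the claim.
\end{proof}

\begin{theorem}\label{rate2}
Under the hypotheses of Theorem \ref{conv2}, for every $N\ge1$,
\[
\min_{k<N}|\Theta_l(x^k)|\le\frac{\mathcal{C}_2}{N},\qquad\text{where }\ \mathcal{C}_2:=\frac{\Delta}{\kappa}.
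\]
\end{theorem}

\begin{proof}
The smallest of $N$ numbers is at most their mean, so this follows from \eqref{sum2}.
\end{proof}

The constant $\mathcal{C}_1$ is the one computed in \cite{RGAV}. Theorem 5.4 of that paper assumes $l\ge L$; in that case $\kappa=1$, and $\mathcal{C}_2=\Delta$ is again the constant computed there. The statements in \cite{RGAV} ask for a strict inequality with some positive constant, which any larger constant provides. Theorem \ref{rate1} and \eqref{sum2} also give $\min_{k<N}\|v^k\|=\mathcal{O}(1/\sqrt N)$ for both methods.

\section{An illustration}\label{sec6}

In \cite[Remark 5.1]{RGAV}, the main theorem is read as saying that, for $g^j=0$, the iterates converge to a stationary point without any regularity assumption. That assertion goes beyond the theorem, and the following example shows that it can fail.

\medskip\noindent\textbf{Example.}
Let $n=m=p=2$, $C=\mathbb{R}^2_+$, $g^1=g^2=0$, $l=1$ and $\rho\le3/4$. With $e:=(1,1)^{\top}$, define
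\[
f^1(x):=\bigl(\tfrac14x_1^2,\ \tfrac12x_1^2\bigr)^{\top}+(x_2^2+x_2)\,e,\qquad
f^2(x):=\bigl(\tfrac12x_1^2,\ \tfrac14x_1^2\bigr)^{\top}+(x_2^2-x_2)\,e .
\]
Every component is a strongly convex quadratic, and Assumption \ref{ass} holds with $S=\{-e/4\}$. For this cone, $\phi(w)\ge\max\{w_1,w_2\}$, with equality when $w\preceq_C0$.

At $x=(\sigma,0)$ with $\sigma>0$, the two elements of $H(x)$ are incomparable, so $P_x=\{\{1,2\}\}$. The first component of $d^1(x,v)$ and the second component of $d^2(x,v)$ show that the objective in \eqref{sub} is at least
\[
\tfrac12\sigma v_1+|v_2|+\tfrac12\|v\|^2 .
\]
This lower bound has the unique minimizer $v=(-\sigma/2,0)$, at which it equals the objective. Hence $v$ is the search direction. Moreover, $h^j(x+v)-h^j(x)=\frac34d^j(x,v)$ and $d^j(x,v)\preceq_C0$ for $j=1,2$, so the unit step is accepted.

Starting from $x^0=(1,0)$, Algorithm \ref{alg1} therefore generates $x^k=(2^{-k},0)\to0$, and $v^k\to0$, in agreement with Theorem \ref{main}. At the limit, however, $H(0)=\{0\}$ and $P_0=\{\{1\},\{2\}\}$. Each of the pairs $(\{1\},(0,-1))$ and $(\{2\},(0,1))$ gives the value $-\frac12$ in \eqref{sub}. Thus $\Theta_1(0)\le-\frac12$, and the limit is not stationary. This is consistent with \cite{BQT}: the number of minimal elements is not constant near the origin, so the origin is not a regular point.

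\section{Conclusion and future scope}\label{sec7}

We have proved the global convergence theorem of \cite{RGAV} under its original hypotheses (Theorem \ref{main}), using an acceptance criterion for the line search (Lemma \ref{accept}) and a telescoping sum (Lemma \ref{telescope}). The proof yields the iteration bound \eqref{count}, of which the complexity estimate in Theorem \ref{rate1} is a special case. The same telescoping sum handles the method without line search (Theorems \ref{conv2} and \ref{rate2}).

In the example of Section \ref{sec6}, stationarity is lost in the limit because two minimal values merge. It would be useful to know whether a subproblem that treats nearly equal values as ties can guarantee stationary limit points without regularity.

\end{document}
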